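# Tight spans and the cost of bounded dual fractionality in undirected multiflow problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hirai proved that the dual of the maximum multiflow problem with a cyclically even weight $\mu$ has half-integral optima if the tight span of $\mu$ has dimension at most 2, and has unbounded fractionality otherwise. We strengthen both statements, for the same class of weights. If the dimension is at most $k$, some $1/2^{k-1}$-integral dual solution costs at most $\lambda_k$ times the optimum, where $\lambda_k$ is the mean absolute value of a sum of $k$ random signs. Thus $\lambda_2=1$ and $\lambda_3=3/2$. In the worst case over $\mu$, no denominator gives a smaller factor. If the dimension is at least 3, every fixed denominator loses a factor greater than $1+1/(18\max\mu)$ on some network. We also show that the worst loss for dimension $k$ and denominator $q$ is $\Theta(k/\sqrt{\min\{k,q\}})$. In particular, the worst flow-multicut gap of commodity graphs whose tight span has dimension at most $k$ is $\Theta(k)$.

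## 1 Introduction and main results

Consider a finite undirected network $G=(V,E,c)$ with capacity $c:E\to\mathbf R_+$ and terminal set $S\subseteq V$. A *weight* is a symmetric function $\mu:S\times S\to\mathbf R_+$ vanishing on the diagonal. The weighted maximum multiflow problem asks for a fractional packing of paths between terminals with the largest total weight, where an $s$–$t$ path has weight $\mu(s,t)$. Its linear programming dual is

$$
M^*(G;S,\mu)\qquad
\begin{array}{ll}
\text{Minimize}&\sum_{e\in E}c(e)l(e)\ \text{ over } l:E\to\mathbf R_+\\
\text{subject to}&\operatorname{dist}_l(s,t)\ge\mu(s,t)\quad(s,t\in S).
\end{array}
$$

We call the objective value the *cost* of $l$ and denote its minimum by $\operatorname{opt}(G,\mu)$. The weight is *cyclically even* if it is integral and $\mu(s,t)+\mu(t,u)+\mu(u,s)$ is always even. The *tight span* $T(S,\mu)$ consists of the minimal elements of

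$$P(S,\mu)=\{p\in\mathbf R^S\mid p(s)+p(t)\ge\mu(s,t)\ \ (s,t\in S)\}.$$

Karzanov characterized bounded fractionality of $M^*$ for 0-1 weights [12] and for metrics [13]. Hirai unified the two cases.

**Theorem 1.1** ([10, Theorem 1.3]). *Let $\mu$ be cyclically even.*

(1) *If $\dim T(S,\mu)\le2$, then $M^*(G;S,\mu)$ has a half-integral optimum for every $G$.*

(2) *If $\dim T(S,\mu)\ge3$, then for every positive integer $q$ some $G$ has no $1/q$-integral optimum.*

Later work on this classification concerns the primal problem. In dimension at most 2, Hirai [11] obtained $1/12$-integral optimal multiflows in Eulerian networks. A recent proof by Li and Liu of Karzanov's half-integrality conjecture is reported in [16]. These results leave open the following question.

(Q) How much is lost by requiring dual solutions to be $1/q$-integral when the dimension exceeds 2?

Theorem 1.1 gives no upper bound on this loss, and it allows the loss to vanish as $q\to\infty$. To state our answer, put

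$$\lambda_k=2^{-k}\sum_{\varepsilon\in\{\pm1\}^k}|\varepsilon_1+\dots+\varepsilon_k|.$$

We have $\lambda_1=\lambda_2=1$, $\lambda_3=\lambda_4=3/2$, and $\lambda_k\sim\sqrt{2k/\pi}$. This number is the projection constant of $\ell_1^k$, computed by Grünbaum [8].

**Theorem 1.2.** *Let $\mu$ be cyclically even, and let $k$ be a positive integer.*

(1) *If $\dim T(S,\mu)\le k$, then for every $G$ the problem $M^*(G;S,\mu)$ has a $1/2^{k-1}$-integral feasible solution of cost at most $\lambda_k\operatorname{opt}(G,\mu)$.*

(2) *If $\dim T(S,\mu)\ge3$, then for every positive integer $q$ there is a network $G$ in which every $1/q$-integral feasible solution costs more than*
$$\Bigl(1+\frac1{18\max\mu}\Bigr)\operatorname{opt}(G,\mu).$$

The case $k=2$ of (1) is Theorem 1.1 (1), and (2) implies Theorem 1.1 (2). The order $1/\max\mu$ cannot be improved in general (Remark 6.2).

Let $\gamma_q(\mu)$ be the least $\gamma\ge1$ such that every $G$ has a $1/q$-integral feasible solution of cost at most $\gamma\operatorname{opt}(G,\mu)$. Let $\Gamma(k,q)$ be the supremum of $\gamma_q(\mu)$ over all cyclically even weights, on all finite sets, with $\dim T(S,\mu)\le k$.

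**Theorem 1.3.** *For all positive integers $k$ and $q$, the following hold.*

(1) *$\Gamma(k,q)\ge\lambda_k$, with equality if $2^{k-1}$ divides $q$. The lower bound holds already for metrics, and also for multiples of 0-1 weights.*

(2) $\displaystyle \frac{k}{60\sqrt{\min\{k,q\}}}\le\Gamma(k,q)\le\frac{512\,k}{\sqrt{\min\{k,q\}}}.$

For a 0-1 weight, a *multicut* is a set of edges meeting every path of weight 1. The *flow-multicut gap* is the worst ratio of the minimum capacity of a multicut to $\operatorname{opt}(G,\mu)$.

**Corollary 1.4.** *The supremum of the flow-multicut gap over 0-1 weights with $\dim T(S,\mu)\le k$ lies between $k/60$ and $2k$.*

The closest earlier work that we know is by Chen and Tan [5], on flow sparsifiers. They round five-point tight spans to finite sets without loss. They also construct six-terminal instances in which dual solutions with a bounded number of clusters lose a factor $1+10^{-18}$. Theorem 1.2 (2) establishes a loss of this kind for every cyclically even weight of dimension at least 3. For three commodities, Section 6 gives the factor $6/5$.

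The classical bound $O(\log|S|)$ on the flow-multicut gap [7] depends on the number of terminals, whereas our upper bounds do not. Chekuri and Madan [4] bound the directed gap linearly in a different parameter of the commodity graph. The order $\sqrt k$ is known for random partitions of the normed space $\ell_\infty^k$; see Naor [17].

**Overview.** The proof of Theorem 1.1 (1) in [10] constructs an orientable grid on a 2-dimensional complex. We instead fold the tight span onto the simplex

$$\Delta=\{x\in\mathbf R^k\mid0\le x_1\le\dots\le x_k\le1\}.$$

With $x_0=0$ and $x_{k+1}=1$, its barycentric coordinates are $b_i(x)=x_{i+1}-x_i$ for $0\le i\le k$.

A *random map* $f$ is a family of random vectors $f(x)$ on a common probability space. It has *stretch* $\sigma$ if $\mathbf E\|f(x)-f(y)\|_\infty\le\sigma\|x-y\|_\infty$ for all $x,y$. A *$q$-rounding* is a random map from $\Delta$ to the $1/q$-integral points of $\Delta$ that preserves faces:

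$$b_i(x)=0\ \Longrightarrow\ b_i(f(x))=0\ \text{ almost surely}.\tag{1.1}$$

**Theorem 1.5.** *$\Gamma(k,q)$ is the least stretch of a $q$-rounding of $\Delta$.*

Section 2 collects elementary facts. Section 3 constructs the folding, and Section 4 deduces Theorem 1.2 (1) from an explicit rounding. The lower bounds use the fact that the derivative of a piecewise constant map has rank one. We develop this in Section 5 and apply it in Section 6. Section 7 estimates the stretch of $q$-roundings. Section 8 completes the proofs by means of commodity graphs from symplectic geometry.

**Notation.** We write $\|\cdot\|$ for the $\ell_\infty$-norm and $\operatorname{avg}_\varepsilon$ for the mean over $\varepsilon\in\{\pm1\}^k$. From now on weights are cyclically even and nonzero. We abbreviate $P=P(S,\mu)$, $T=T(S,\mu)$ and $M=\max\mu$.

## 2 Elementary properties of tight spans and sign averages

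A pair $st$, possibly with $s=t$, is *tight* at $p\in P$ if $p(s)+p(t)=\mu(s,t)$. Let $K(p)$ be the graph of tight pairs on $S$, with loops regarded as odd cycles. We use two facts from [10, Lemma 3.1 and Proposition 6.1].

- A point $p\in P$ lies in $T$ if and only if every terminal belongs to a tight pair.
- $\dim T$ is the maximum number of bipartite components of $K(p)$ over $p\in T$.

The first fact gives $T\subseteq[0,M]^S$ and

$$p(s)=\max\bigl\{0,\ \max_{t\ne s}(\mu(s,t)-p(t))\bigr\}\qquad(p\in T).\tag{2.1}$$

An edge in a bipartite component of $K(p)$ has positive weight, since otherwise its ends would carry loops.

The next two lemmas are standard [6, 10]. We include proofs to keep track of denominators.

**Lemma 2.1.** *There is a nonexpansive map $\psi:P\to T$ with $\psi(p)\le p$ that preserves $1/q$-integrality for every $q$. It fixes $T$ pointwise.*

*Proof.* For each $s$ in turn, replace $p(s)$ by the right-hand side of (2.1). Each step maps $P$ into $P$, is nonexpansive, increases no coordinate, and preserves $1/q$-integrality. It puts $s$ in a tight pair, and tight pairs stay tight. The last assertion follows from minimality. □

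A *potential* is a map $\rho:V\to T$ with $\rho(s)(s)=0$ for $s\in S$. Put $l_\rho(uv)=\|\rho(u)-\rho(v)\|$.

**Lemma 2.2.** *For every potential $\rho$, the length $l_\rho$ is feasible. For every feasible $l$ there is a potential $\rho$ with $l_\rho\le l$, which is $1/q$-integral if $l$ is.*

*Proof.* An $s$–$t$ path has $l_\rho$-length at least $\rho(s)(t)-\rho(t)(t)=\rho(s)(t)+\rho(s)(s)\ge\mu(s,t)$. Conversely, $p_v(s)=\min\{M,\operatorname{dist}_l(s,v)\}$ defines a point $p_v\in P$, and we take $\rho(v)=\psi(p_v)$. □

For $v\in\mathbf R^k$, let $N(v)=\operatorname{avg}_\varepsilon|\langle\varepsilon,v\rangle|$. Then

$$\frac{\lambda_k}{k}\|v\|_1\le N(v)\le\lambda_k\|v\|,\qquad N(v)\ge\frac{\|v\|_2}{\sqrt3}.\tag{2.2}$$

Indeed, $N$ is a norm invariant under signed permutations, and it equals $\lambda_k$ on $\{\pm1\}^k$. Convexity gives the upper bound. Averaging the permutations of $(|v_i|)_i$ gives the first lower bound. The last bound follows from Hölder's inequality, since $\langle\varepsilon,v\rangle$ has second moment $\|v\|_2^2$ and fourth moment at most $3\|v\|_2^4$.

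## 3 Folding $T(S,\mu)$ onto a simplex

We first cover $T$ by simplices. For injective hulls of graphs, a subdivision of this type appears in Haettel [9].

Fix $s_0\in S$ and put $a(s)=\mu(s_0,s)$. Since $\mu$ is cyclically even,

$$\mu(s,t)\equiv a(s)+a(t)\pmod 2\qquad(s,t\in S).\tag{3.1}$$

For $u\in T\cap\mathbf Z^S$, call $s$ *even* or *odd at $u$* according to the parity of $u(s)-a(s)$. The two ends of a tight pair have the same parity.

Define a partial order on $T\cap\mathbf Z^S$ by letting $u\preceq v$ if $\|u-v\|\le1$ and $v(s)=u(s)$ for all $s$ odd at $u$. Along a chain $u_0\prec\dots\prec u_r$, each coordinate changes at most once. The change is by $\pm1$, from even to odd. Hence convex combinations of the chain satisfy

$$\Bigl\|\sum_i\alpha_iu_i-\sum_i\alpha_i'u_i\Bigr\|=\max_{0\le i\le r}\Bigl|\sum_{j<i}(\alpha_j-\alpha'_j)\Bigr|.\tag{3.2}$$

**Lemma 3.1.** *The convex hull of a chain $u_0\prec\dots\prec u_r$ is an $r$-simplex contained in $T$.*

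*Proof.* The differences $u_i-u_{i-1}$ are nonzero and have disjoint supports, so the hull is an $r$-simplex in $P$. It suffices to find, for each $s$, a pair $st$ tight at every $u_i$.

Suppose that $s$ changes at step $i$. Write $\{u_{i-1},u_i\}=\{u,u'\}$ with $u'(s)=u(s)-1$, and take $st$ tight at $u$. Since $u'\in P$, we have $u'(t)\ge u(t)+1$. So $t$ changes at the same step in the opposite direction, and $st$ is tight throughout.

If $s$ is always even, take $st$ tight at $u_r$. Then $t$ is even at $u_r$, so it never changes. If $s$ is always odd, take $st$ tight at $u_0$. Then $t$ is odd at $u_0$, so again it never changes. □

We call these hulls *chain simplices*. For $0<\theta<1$, define $\varphi_\theta:\mathbf R\to\mathbf Z$ by

$$\varphi_\theta(t)=\begin{cases}2n&\text{if }|t-2n|<\theta,\\2n+1&\text{if }2n+\theta\le t\le2n+2-\theta\end{cases}\qquad(n\in\mathbf Z).$$

This function is nondecreasing, and

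$$\varphi_\theta(-t)=-\varphi_\theta(t),\qquad\varphi_\theta(t+2)=\varphi_\theta(t)+2,\qquad\int_0^1\varphi_\theta(t)\,d\theta=t.\tag{3.3}$$

**Lemma 3.2.** *Every $p\in T$ has a unique expression as a convex combination of a chain with positive coefficients.*

*Proof.* Put $p^\theta=a+\varphi_\theta(p-a)$, coordinatewise. By (3.1), each defining inequality of $P$ has the form $y(s)\ge2n-y(t)$, where $y=p-a$ and $n\in\mathbf Z$. By monotonicity and (3.3), $\varphi_\theta$ preserves such inequalities and the corresponding equalities. Thus $p^\theta\in T\cap\mathbf Z^S$. As $\theta$ decreases, $p^\theta$ moves up a chain, and $p=\int_0^1p^\theta d\theta$. This proves existence.

Now let $p=\sum\alpha_iu_i$ be any such expression. A coordinate that changes at step $i$ equals $u_0(s)\pm(\alpha_i+\dots+\alpha_r)$, with $s$ even at $u_0$. Hence $p^\theta=u_i$ whenever $\alpha_{i+1}+\dots+\alpha_r<\theta<\alpha_i+\dots+\alpha_r$. So $p$ determines both the chain and the coefficients. □

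**Proposition 3.3.** *If $\dim T\le k$ and $\Delta$ has a $q$-rounding $f$ of stretch $\sigma$, then $\gamma_q(\mu)\le\sigma$.*

*Proof.* Let $h(u)$ be the largest $r$ for which there is a chain $u_0\prec\dots\prec u_r=u$. Then $h$ is strictly increasing, and $0\le h\le k$ by Lemma 3.1.

Write $p\in T$ as $\sum\alpha_iu_i$ as in Lemma 3.2. Let $\hat p\in\Delta$ have barycentric coordinates $b_{h(u_i)}(\hat p)=\alpha_i$, all others being zero. Define

$$F(p)=\sum_i b_{h(u_i)}(f(\hat p))\,u_i.$$

By (1.1), this is almost surely a convex combination. So $F(p)$ is a $1/q$-integral point of $T$. If $p(s)=0$, then all $u_i(s)$ vanish, and so $F(p)(s)=0$.

Again by (1.1), the formulas for $\hat p$ and $F(p)$ remain valid when the chain is enlarged by members with coefficient zero. Let $p,p'$ lie in a common chain simplex. Since $x_j=\sum_{i<j}b_i(x)$ on $\Delta$, equation (3.2) gives

$$\|\hat p-\hat p'\|=\|p-p'\|,\qquad\|F(p)-F(p')\|=\|f(\hat p)-f(\hat p')\|.$$

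Therefore

$$\mathbf E\|F(p)-F(p')\|\le\sigma\|p-p'\|.\tag{3.4}$$

For arbitrary $p,p'\in T$, consider the path $t\mapsto\psi((1-t)p+tp')$, which is $\|p-p'\|$-Lipschitz on $[0,1]$. Starting at $t=0$, repeatedly advance to the last time at which the path meets a chain simplex containing the current point. The chain simplices are closed, finite in number, and cover $T$. So each step makes progress, and no simplex is used twice. Summing (3.4) over the steps proves (3.4) for $p,p'$.

By Lemma 2.2 there is a potential $\rho$ with $l_\rho$ optimal. Then $F\circ\rho$ is a random $1/q$-integral potential of expected cost at most $\sigma\operatorname{opt}(G,\mu)$. Some outcome has at most this cost. □

## 4 Proof of Theorem 1.2 (1)

By Proposition 3.3, it is enough to prove the following.

**Proposition 4.1.** *For $\theta$ uniform in $(0,1)$, the random map*
$$f(x)=\operatorname{avg}_\varepsilon\ \varphi_\theta(\langle\varepsilon,x\rangle)\,\varepsilon$$
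*is a $2^{k-1}$-rounding of $\Delta$ of stretch $\lambda_k$.*

*Proof.* The terms for $\varepsilon$ and $-\varepsilon$ are equal integer vectors, so $f(x)$ is $1/2^{k-1}$-integral.

With $Y=\sum_{j\ne i}\varepsilon_jx_j$, we have

$$f_i(x)=\tfrac12\operatorname{avg}_\varepsilon\bigl[\varphi_\theta(Y+x_i)-\varphi_\theta(Y-x_i)\bigr].$$

This lies in $[0,1]$. It equals 0 if $x_i=0$, and 1 if $x_i=1$. For $1\le i<k$ and $Y'=\sum_{j\ne i,i+1}\varepsilon_jx_j$, we have

$$f_{i+1}(x)-f_i(x)=\tfrac12\operatorname{avg}_\varepsilon\bigl[\varphi_\theta(Y'+b_i(x))-\varphi_\theta(Y'-b_i(x))\bigr].$$

This is nonnegative, and it vanishes if $b_i(x)=0$. Thus $f(x)\in\Delta$ and (1.1) holds.

Monotonicity and (3.3) give $\mathbf E|\varphi_\theta(t)-\varphi_\theta(t')|=|t-t'|$. Hence $\mathbf E\|f(x)-f(y)\|\le N(x-y)\le\lambda_k\|x-y\|$ by (2.2). □

Similarly, $x\mapsto(\varphi_\theta(x_1),\dots,\varphi_\theta(x_k))$ is a 1-rounding of stretch $k$. Therefore

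$$\Gamma(k,q)\le\Gamma(k,1)\le k.\tag{4.1}$$

## 5 Random potentials and a rank-one inequality

The first lemma is the convexity argument of Carr and Vempala [3]. Feasible lengths and potentials are defined on countable graphs exactly as on finite ones.

**Lemma 5.1.** *Let $l$ be a feasible length on a countable graph $(V,E)$ with $S\subseteq V$. There is a random $1/q$-integral potential $\rho$ with $\mathbf E\,l_\rho(e)\le\gamma_q(\mu)\,l(e)$ for all $e\in E$.*

*Proof.* Put $\gamma=\gamma_q(\mu)$, and first let the graph be finite. If the claim fails, $\gamma l$ lies outside the polyhedron $\operatorname{conv}\{l_\rho\}+\mathbf R_+^E$, where $\rho$ runs over the $1/q$-integral potentials. Separation gives $c\ge0$ with

$$\langle c,l_\rho\rangle>\gamma\langle c,l\rangle\ge\gamma\operatorname{opt}(G,\mu)\quad\text{for all such }\rho.$$

By Lemma 2.2, this contradicts the definition of $\gamma$.

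For a countable graph, apply the finite case to an exhausting sequence of finite subgraphs containing $S$. Extend the potentials arbitrarily to $V$, and take a weak limit of their laws along a subsequence. This is possible because $T$ has finitely many $1/q$-integral points. □

We need one result on functions of bounded variation [1, Sections 3.7–3.9 and 4.4]. Let $\Omega\subseteq\mathbf R^k$ be open, and let $u:\Omega\to\mathbf R^k$ have bounded variation and take its values in a finite set $Z$. Then its distributional derivatives are

$$\partial_vu=(u^+-u^-)\,\langle\nu,v\rangle\,\mathcal H\qquad(v\in\mathbf R^k).\tag{5.1}$$

Here $\mathcal H$ is $(k-1)$-dimensional Hausdorff measure on the jump set, $\nu$ is the unit normal, and $u^\pm\in Z$ are the one-sided traces.

**Proposition 5.2.** *Let $f$ be a random map of stretch $\sigma$ from the rational points of a cube $C=[0,w]^k$ to a finite set $Z\subseteq\mathbf R^k$. Let $\bar f$ be the Lipschitz extension of $\mathbf Ef$ to $C$. If a matrix $A$ satisfies*

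$$\langle z-z',A\nu\rangle\le\|z-z'\|\,N(\nu)\qquad(z,z'\in Z,\ \nu\in\mathbf R^k),\tag{5.2}$$

*then $\sum_{i,j}A_{ij}\partial_j\bar f_i\le\sigma$ almost everywhere in $C$.*

*Proof.* The random maps $x\mapsto f(2^{-n}\lfloor2^nx\rfloor)$ are jointly measurable. At each $x$, the expected distances between consecutive ones are summable, so they converge almost surely. The limit $u$ is a jointly measurable $Z$-valued random map on $C$. It has stretch $\sigma$ and mean $\bar f$.

Take a smooth $\zeta\ge0$ with compact support in an open cube $\Omega$ whose closure lies in the interior of $C$. Put $D^n_vu(x)=n(u(x+v/n)-u(x))$. For large $n$ we have $\mathbf E\|D_v^nu(x)\|\le\sigma\|v\|$ on $\Omega$. By Fatou's lemma, almost surely

$$\liminf_n\sum_j\int_\Omega\|D^n_{e_j}u\|\,dx<\infty,$$

where $e_j$ are the unit vectors. Thus $u$ almost surely has bounded variation in $\Omega$. For such an outcome, (5.1) and (5.2) give

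$$
\begin{aligned}
-\int\langle u,A\nabla\zeta\rangle\,dx
&=\int\zeta\,\langle u^+-u^-,A\nu\rangle\,d\mathcal H\\
&\le\operatorname{avg}_\varepsilon\int\zeta\,\|u^+-u^-\|\,|\langle\nu,\varepsilon\rangle|\,d\mathcal H\\
&\le\liminf_n\ \operatorname{avg}_\varepsilon\int\zeta\,\|D^n_\varepsilon u\|\,dx.
\end{aligned}
$$

The last step is the lower semicontinuity of total variation, since $D^n_\varepsilon u\to\partial_\varepsilon u$ as distributions. Taking expectations and using Fatou's lemma again, we obtain $-\int\langle\bar f,A\nabla\zeta\rangle\le\sigma\int\zeta$. As $\zeta$ is arbitrary, the claim follows. □

## 6 Proofs of Theorems 1.2 (2) and 1.3 (1)

Let $S_1^\pm,\dots,S_k^\pm$ be nonempty subsets of $S$ with $\mu\ge m_i$ on $S_i^-\times S_i^+$, and let $w>0$ be rational. A *cube graph* has as its vertices the terminals and the rational points of $[0,w]^k$. Its edges are as follows.

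- Any two points $x,y$ of the cube are joined by an edge of length $\|x-y\|$.
- Each point with $x_i=0$ is joined to one terminal of $S_i^-$ by an edge of length $r_i^-$.
- Each point with $x_i=w$ is joined to one terminal of $S_i^+$ by an edge of length $r_i^+$.

**Lemma 6.1.** *If the lengths of a cube graph are feasible, then for every $q$,*
$$\gamma_q(\mu)\ge\frac{\sum_im_i}{kw/\lambda_k+\sum_i(r_i^-+r_i^+)}.$$

*Proof.* Put $\gamma=\gamma_q(\mu)$, take $\rho$ from Lemma 5.1, and let $f_i(v)=\min_{s\in S_i^-}\rho(v)(s)$. Then $f_i=0$ on $S_i^-$ and $f_i\ge m_i$ on $S_i^+$. On the cube, $f$ has stretch $\gamma$ and takes values in a fixed finite set. Moreover $\bar f_i\le\gamma r_i^-$ on the facet $x_i=0$, and $\bar f_i\ge m_i-\gamma r_i^+$ on the facet $x_i=w$.

By (2.2), the matrix $A=(\lambda_k/k)I$ satisfies (5.2). Hence $\sum_i\partial_i\bar f_i\le\gamma k/\lambda_k$ almost everywhere. Integration over the cube yields

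$$w^{k-1}\sum_i(m_i-\gamma r_i^+-\gamma r_i^-)\le\gamma kw^k/\lambda_k.\qquad\square$$

*Proof of Theorem 1.2 (2).* Take $p\in T$ and edges $s_it_i$, $i=1,2,3$, in three different bipartite components of $K(p)$. Put $m_i=\mu(s_i,t_i)$ and $x_i=p(s_i)$, so that $p(t_i)=m_i-x_i$. On these six terminals $p$ is positive, and $p(u)+p(v)>\mu(u,v)$ whenever $u,v$ belong to different pairs.

Each of these conditions says that a form $\pm x_i$, or $\pm x_i\pm x_j$ with $i\ne j$, exceeds an integer. We now vary $x$, keeping only these conditions. After a small perturbation, $x_i=n_i\pm y_i$ with $n_i\in\mathbf Z$ and distinct $y_i\in(0,1/2)$. Replace the $y_i$ by $1/6,1/3,1/2$ in the same order. Each form stays in the same open interval between consecutive integers, and becomes a multiple of $1/6$. The new values therefore satisfy

$$p(u)\ge\tfrac16,\qquad p(u)+p(v)\ge\mu(u,v)+\tfrac16\quad(u,v\text{ in different pairs}).\tag{6.1}$$

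Form the cube graph with $k=3$, $w=1/6$, $S_i^-=\{s_i\}$ and $S_i^+=\{t_i\}$. Give the edges at a terminal $u$ the length $p(u)-1/12$. All other terminals are isolated.

We check feasibility. The first and last edges of a path between terminals $u,v$ have total length $p(u)+p(v)-1/6$. By (6.1), this suffices when $u,v$ are in different pairs. On an $s_i$–$t_i$ path, the remaining part either crosses the cube between opposite facets, or passes through another terminal by two edges of length at least $1/12$. In both cases it contributes at least $1/6$, so the path has length at least $m_i$.

Put $m=m_1+m_2+m_3\le3M$. Lemma 6.1 gives

$$\gamma_q(\mu)\ge\frac{m}{\frac13+m-\frac12}\ge\frac{18M}{18M-1}>1+\frac1{18M}.\qquad\square$$

**Remark 6.2.** Let $M\ge4$ be even. On six terminals, give weight $M$ to three disjoint pairs and weight $M-2$ to all other pairs. The constant vector $M/2$ shows that $\dim T=3$. The weight equal to $M$ on all pairs has a star as its tight span, so it has integral optima by Theorem 1.2 (1). It lies between $\mu$ and $\frac M{M-2}\mu$. Hence $\gamma_q(\mu)\le M/(M-2)\le1+4/M$ for all $q$.

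*Proof of Theorem 1.3 (1).* Fix $n\ge1$. Let $S_i^-$ consist of the points of $\mathbf R^k$ with $i$th coordinate $-1$ and all other coordinates in $\{1,3,\dots,2n-1\}$. Define $S_i^+$ in the same way, with $i$th coordinate $2n+1$. On the union $S$ of these sets, consider two weights with even values:

- the metric $\mu(s,t)=\|s-t\|$;
- the weight equal to $2n+2$ between $S_i^-$ and $S_i^+$ for each $i$, and to 0 elsewhere.

Both have $\dim T\le k$. Otherwise, take edges from $k+1$ bipartite components of some $K(p)$. For the metric, two of them attain their lengths in the same coordinate. For the second weight, two of them join the same sets $S_i^\pm$. In either case they can be written as $st$ and $s't'$ with

$$\mu(s,t')+\mu(s',t)\ge\mu(s,t)+\mu(s',t')=p(s)+p(t)+p(s')+p(t').$$

Then $st'$ is tight, which is a contradiction.

Take $w=2n$, and join each rational point of a facet to a terminal at distance 1 in the corresponding set $S_i^\pm$, with $r_i^\pm=1$. By the triangle inequality, this cube graph is feasible for both weights. Lemma 6.1 with $m_i=2n+2$ gives

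$$\gamma_q(\mu)\ge\lambda_k\,\frac{n+1}{n+\lambda_k}.$$

Letting $n\to\infty$ proves the lower bound. The equality follows from Theorem 1.2 (1). □

For $k=3$ and $n=1$, the second weight describes three commodities, and the bound is $6/5$.

## 7 Roundings with small denominators

The next construction uses correlated sampling [15]. The saving of a square root for product distributions is the idea behind Raz's counterexample to strong parallel repetition [18] and the rounding scheme of [14]. Related questions for symmetric tilings are studied in [2].

**Proposition 7.1.** *Let $R=\min\{k,q\}$. Then $\Delta$ has a $q$-rounding of stretch $512k/\sqrt R$.*

*Proof.* Put $\eta=1/(2R)$, $\tau=1/(2k+2)$, and $t_r=(r-\frac12)\eta$ for $1\le r\le R$. For $x\in\Delta$, define

$$z_j(x)=\max_{0\le i\le j}(x_i-i\tau)\quad(0\le j\le k+1),\qquad I_i=[z_i,z_{i+1}]\quad(0\le i\le k).$$

The functions $z_j$ are 1-Lipschitz, $z_0=0$, and $1/2\le z_{k+1}\le1$. If $I_i$ has positive length $|I_i|$, then $z_{i+1}=x_{i+1}-(i+1)\tau$, and hence $b_i(x)\ge|I_i|+\tau$.

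Define nonnegative vectors $\xi_r(x)$, indexed by $0\le i\le k$, by

$$\xi_r(x)_i=\min\bigl\{b_i(x),\ \max\{0,\eta-\operatorname{dist}(t_r,I_i)\}\bigr\}.$$

We first bound their norms from below. Let $\delta_i$ be the length of $I_i\cap[t_r-\eta/2,t_r+\eta/2]$, so that $\sum_i\delta_i=\eta$. If $\delta_i>0$, then $\xi_r(x)_i\ge\min\{\delta_i+\tau,\eta/2\}$. This is at least $\delta_i/2$, and also at least $1/(4k)$. Therefore

$$\|\xi_r(x)\|_2^2\ge\frac\eta{8k}=\frac1{16kR}.\tag{7.1}$$

Each entry $\xi_r(x)_i$ is 2-Lipschitz in $x$, and it is positive only if

$$z_i-\eta<t_r<z_{i+1}+\eta.\tag{7.2}$$

So at most $\sum_i(|I_i|/\eta+3)\le2R+3(k+1)\le8k$ entries are positive in total. It follows that

$$\sum_r\|\xi_r(x)-\xi_r(y)\|_2^2\le64k\|x-y\|^2.$$

Let $\hat\xi_r=\xi_r/\|\xi_r\|_2$. Projection onto a Euclidean ball is nonexpansive, so (7.1) gives

$$\sum_r\|\hat\xi_r(x)-\hat\xi_r(y)\|_2^2\le1024k^2R\,\|x-y\|^2.$$

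Let $\Xi(x)=\hat\xi_1(x)\otimes\dots\otimes\hat\xi_R(x)$. The inner products $\beta_r=\langle\hat\xi_r(x),\hat\xi_r(y)\rangle$ lie in $[0,1]$, so $1-\prod\beta_r\le\sum(1-\beta_r)$. Hence $\|\Xi(x)-\Xi(y)\|_2\le32k\sqrt R\,\|x-y\|$. The squared entries of $\Xi(x)$ form a probability distribution $Q_x$ on $\{0,\dots,k\}^R$. By the Cauchy–Schwarz inequality,

$$\|Q_x-Q_y\|_1\le64k\sqrt R\,\|x-y\|.\tag{7.3}$$

Draw one infinite sequence of independent uniform pairs $(\mathbf i,\theta)\in\{0,\dots,k\}^R\times[0,1]$. Let $(i_1(x),\dots,i_R(x))$ be the first $\mathbf i$ with $\theta<Q_x(\mathbf i)$. This sample has law $Q_x$. The samples for $x$ and $y$ differ with probability at most

$$\frac{\sum_{\mathbf i}|Q_x(\mathbf i)-Q_y(\mathbf i)|}{\sum_{\mathbf i}\max\{Q_x(\mathbf i),Q_y(\mathbf i)\}}\le\|Q_x-Q_y\|_1.$$

Since $R\le q$, there are multiples $w_1,\dots,w_R\in[0,2/R]$ of $1/q$ with sum 1. Define $f(x)\in\Delta$ by

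$$b_i(f(x))=\sum_{r:\,i_r(x)=i}w_r,\qquad\text{that is,}\qquad f_j(x)=\sum_{r:\,i_r(x)<j}w_r.$$

An index $i$ with $b_i(x)=0$ is never sampled, so $f$ is a $q$-rounding.

By (7.2), we have $i_r(x)<j$ if $t_r\le z_j(x)-\eta$, and $i_r(x)\ge j$ if $t_r\ge z_j(x)+\eta$. Suppose that $\|x-y\|\le\eta$. Then the sums for $f_j(x)$ and $f_j(y)$ can differ only in terms with $|t_r-z_j(x)|<2\eta$. There are at most four such terms, so $\|f(x)-f(y)\|\le8/R$. Together with (7.3), this proves the stretch bound for $\|x-y\|\le\eta$. Subdividing the segment $[x,y]$ gives the general case. □

**Proposition 7.2.** *If a $q$-rounding $f$ of $\Delta$ has stretch $\sigma$, then $\sigma\ge k/(60\sqrt q)$.*

*Proof.* Map the cube $C=[0,3]^k$ into $\Delta$ by

$$x_j(y)=\frac{j-1+\min\{1,\max\{0,y_j-1\}\}}k.$$

The random map $y\mapsto f(x(y))$ has stretch $\sigma/k$. The Lipschitz functions $H_i(y)=\mathbf E\,b_i(f(x(y)))$, $0\le i\le k$, have sum 1. By (1.1), $H_i(y)=0$ whenever $y_i\ge2$ and $y_{i+1}\le1$. Here and below, conditions and derivatives involving $y_0$ or $y_{k+1}$ are omitted.

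Write $[H]$ for the mean of a function $H$ over $C$. The mean $[H_i]$ exceeds the mean of $H_i$ over the slab $\{y_i\ge2\}$ by at most $3[\,|\partial_iH_i|\,]$. On that slab, $H_i\le\int_0^3|\partial_{i+1}H_i|\,dy_{i+1}$. The slab has one third of the volume of $C$, so

$$[H_i]\le3[\,|\partial_iH_i|\,]+9[\,|\partial_{i+1}H_i|\,].\tag{7.4}$$

Let $z,z'$ be $1/q$-integral points of $\Delta$. Put $d=z-z'$ and $d_0=d_{k+1}=0$. Each of $z,z'$ has at most $q$ nonzero barycentric coordinates. Thus at most $2q$ of the numbers $d_{i+1}-d_i=b_i(z)-b_i(z')$ are nonzero, and each has absolute value at most $2\|d\|$. By (2.2), for any choice of signs, both bilinear forms

$$\sum_{i=1}^k\pm(d_{i+1}-d_i)\nu_i\qquad\text{and}\qquad\sum_{i=0}^{k-1}\pm(d_{i+1}-d_i)\nu_{i+1}$$

are at most $2\sqrt{2q}\,\|d\|\,\|\nu\|_2\le5\sqrt q\,\|d\|N(\nu)$. Apply Proposition 5.2 to these finitely many forms, divided by $5\sqrt q$. Almost everywhere we obtain

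$$\sum_{i=1}^k|\partial_iH_i|\le\frac{5\sqrt q\,\sigma}k,\qquad\sum_{i=0}^{k-1}|\partial_{i+1}H_i|\le\frac{5\sqrt q\,\sigma}k.$$

Summing (7.4) over $i$ gives $1\le60\sqrt q\,\sigma/k$. □

## 8 0-1 weights from symplectic spaces

We now prove a converse of Proposition 3.3. In the construction, many copies of $\Delta$ meet along each facet $\{b_i=0\}$ with $i\ge1$. This forces any rounding to preserve that facet in most copies.

**Proposition 8.1.** *Suppose that $\gamma_q(\mu)\le\sigma$ for every $\{0,2\}$-valued weight with $\dim T\le k$. Then $\Delta$ has a $q$-rounding of stretch $\sigma$.*

*Proof.* Fix a finite set $X\subseteq\Delta$ containing 0, and a prime $B$. Equip $\mathbf F_B^{2k}$ with a nondegenerate alternating form. A *flag* $\Phi$ is a chain of subspaces $U_0\subset\dots\subset U_{2k}$ with $\dim U_j=j$ and $U_{2k-j}=U_j^\perp$.

For $x\in X$, put $\tilde x=(x_1,\dots,x_k,2-x_k,\dots,2-x_1)$, a nondecreasing sequence. Define a function on the nonzero vectors by

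$$\pi_{x,\Phi}(s)=\tilde x_j\qquad(s\in U_j\setminus U_{j-1}).$$

Then $\|\pi_{x,\Phi}-\pi_{y,\Phi}\|=\|x-y\|$. Let $\Pi$ be the set of all these functions. If $s\in U_j$ and $s\not\perp t$, then $t\notin U_{2k-j}$. Hence

$$\pi(s)+\pi(t)\ge2\qquad(\pi\in\Pi,\ s\not\perp t).\tag{8.1}$$

Let $S=\{(s,\pi)\mid\pi\in\Pi,\ \pi(s)=0\}$. Give the terminals $(s,\pi)$ and $(t,\pi')$ weight 2 if $s\not\perp t$, and weight 0 otherwise.

*The tight span.* Since $0\in X$, every nonzero vector $s$ occurs in some terminal. By (2.1), the value of $p\in T$ at $(s,\pi)$ depends only on $s$. Writing it as $p(s)$, we have

$$p(s)=\max\bigl\{0,\ \max_{t\not\perp s}(2-p(t))\bigr\}.$$

Consequently, for $\theta>0$, the set

$$L(p,\theta)=\{0\}\cup\{s\mid p(s)<\theta\}=\{t\mid p(t)\le2-\theta\}^\perp$$

is a subspace. As $p\in P$, the subspace $L(p,1)$ is totally isotropic.

We claim that $\dim T\le k$. Take edges from $r$ different bipartite components of $K(p)$, with underlying vectors $s_j,t_j$. Then $s_j\not\perp t_j$ and $p(s_j)+p(t_j)=2$. We may assume that $p(s_1)\le\dots\le p(s_r)\le1$. For $i<j$, the sums $p(s_i)+p(s_j)$ and $p(s_i)+p(t_j)$ are at most 2, and the corresponding pairs are not tight. So $s_i\perp s_j$ and $s_i\perp t_j$. The pairing matrix of the $s_i$ and $t_j$ is thus triangular with nonzero diagonal. Hence $s_1,\dots,s_r$ are independent and span a totally isotropic subspace. This gives $r\le k$.

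*The random map.* Take the complete graph on $\Pi$ with lengths $\|\pi-\pi'\|$, and attach each terminal $(s,\pi)$ to $\pi$ by an edge of length 0. A path from $(s,\pi)$ to $(t,\pi')$ has length at least $\pi(t)-\pi'(t)=\pi(t)+\pi(s)$. So the lengths are feasible by (8.1).

Take $\rho$ from Lemma 5.1 and an independent uniform flag $\Phi$. Define

$$f_j(x)=\min\Bigl\{1,\ \max_{s\in U_j\setminus\{0\}}\rho(\pi_{x,\Phi})(s)\Bigr\}\qquad(x\in X,\ 1\le j\le k).$$

This is a random map of stretch $\sigma$ from $X$ to the $1/q$-integral points of $\Delta$. We claim that

$$b_i(x)=0\ \Longrightarrow\ \Pr[b_i(f(x))>0]\le\frac1{B+1}.\tag{8.2}$$

Let $i=0$. Then $\pi_{x,\Phi}$ vanishes on $U_1\setminus\{0\}$. The edges of length 0 force $\rho(\pi_{x,\Phi})$ to vanish there almost surely, so $f_1(x)=0$.

Let $1\le i\le k$. Condition on $\rho$ and on all $U_j$ with $j\ne i,2k-i$. Since $\tilde x_i=\tilde x_{i+1}$ and $\tilde x_{2k-i}=\tilde x_{2k-i+1}$, this determines $\pi_{x,\Phi}$. It therefore determines $p=\rho(\pi_{x,\Phi})$ and $\theta=f_{i+1}(x)$, where $f_{k+1}=1$. The subspace $U_i$ is uniform among the $B+1$ subspaces strictly between $U_{i-1}$ and $U_{i+1}$.

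If $b_i(f(x))>0$, then $\theta>0$ and $U_i\subseteq L(p,\theta)$. On the other hand, $U_{i+1}\not\subseteq L(p,\theta)$. For $i<k$ this follows from the definition of $\theta$, and for $i=k$ from $\dim L(p,1)\le k$. So $U_i$ must be the single subspace $L(p,\theta)\cap U_{i+1}$. This proves (8.2).

*The limit.* Let $X$ increase to the set of rational points of $\Delta$, and let $B\to\infty$. The values lie in a fixed finite set, so the laws have a weak limit along a subsequence. The limit has stretch $\sigma$ and satisfies (1.1). Extend it to $\Delta$ by continuity in $L^1$. Property (1.1) persists because the rational points are dense in every face. □

*Proof of Theorem 1.5.* Combine Propositions 3.3 and 8.1. □

*Proof of Theorem 1.3 (2).* The upper bound follows from Theorem 1.5 and Proposition 7.1. For $q\le k$, the lower bound follows from Theorem 1.5 and Proposition 7.2. For $q>k$, Theorem 1.3 (1) and (2.2) give $\Gamma(k,q)\ge\lambda_k\ge\sqrt{k/3}$. □

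*Proof of Corollary 1.4.* Let $\mu_0$ be a 0-1 weight whose tight span has dimension at most $k$. By (4.1), the weight $2\mu_0$ has an integral feasible solution of cost at most $2k\operatorname{opt}(G,\mu_0)$. Its support is a multicut whose capacity is at most this cost.

Conversely, twice the characteristic vector of a multicut is feasible for $2\mu_0$. So the gap of $\mu_0$ is at least $\gamma_1(2\mu_0)$. By Propositions 8.1 and 7.2, the supremum of these numbers is at least $k/60$. □

## 9 Concluding remarks

The threshold in Theorem 1.1 corresponds to the fact that $\lambda_k=1$ exactly when $k\le2$. Several questions remain beyond this threshold.

We have not determined the least $q$ with $\Gamma(k,q)=\lambda_k$. By Theorem 1.3, it is at least a constant times $k$ and at most $2^{k-1}$.

Our sharp bounds concern the worst weight of a given dimension. For three commodities, we obtain only $6/5\le\inf_q\gamma_q(\mu)\le3/2$.

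The lower bounds use compactness, so they give no estimate of the size of the networks involved.

## References

[1] L. Ambrosio, N. Fusco, and D. Pallara, *Functions of Bounded Variation and Free Discontinuity Problems*, Oxford University Press, 2000.

[2] M. Braverman and D. Minzer, Optimal tiling of the Euclidean space using permutation-symmetric bodies, *Proceedings of CCC*, 2021.

[3] R. Carr and S. Vempala, Randomized metarounding, *Random Structures & Algorithms* **20** (2002), 343–352.

[4] C. Chekuri and V. Madan, Approximating multicut and the demand graph, arXiv:1607.07200.

[5] Y. Chen and Z. Tan, On $(1+\varepsilon)$-approximate flow sparsifiers, arXiv:2310.07857.

[6] A. W. M. Dress, Trees, tight extensions of metric spaces, and the cohomological dimension of certain groups, *Advances in Mathematics* **53** (1984), 321–402.

[7] N. Garg, V. V. Vazirani, and M. Yannakakis, Approximate max-flow min-(multi)cut theorems and their applications, *SIAM Journal on Computing* **25** (1996), 235–251.

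[8] B. Grünbaum, Projection constants, *Transactions of the American Mathematical Society* **95** (1960), 451–465.

[9] T. Haettel, Automorphisms and subdivisions of Helly graphs, preprint, 2023.

[10] H. Hirai, Tight extensions of distance spaces and the dual fractionality of undirected multiflow problems, RIMS Preprint 1606, 2007. Revised version in *Journal of Combinatorial Theory, Series B* **99** (2009), 843–868. Numbers refer to the preprint.

[11] H. Hirai, The maximum multiflow problems with bounded fractionality, *Mathematics of Operations Research* **39** (2014), 60–104.

[12] A. V. Karzanov, Polyhedra related to undirected multicommodity flows, *Linear Algebra and its Applications* **114/115** (1989), 293–328.

[13] A. V. Karzanov, Metrics with finite sets of primitive extensions, *Annals of Combinatorics* **2** (1998), 211–241.

[14] G. Kindler, R. O'Donnell, A. Rao, and A. Wigderson, Spherical cubes and rounding in high dimensions, *Proceedings of FOCS*, 2008.

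[15] J. Kleinberg and É. Tardos, Approximation algorithms for classification problems with pairwise relationships, *Journal of the ACM* **49** (2002), 616–639.

[16] S. Liu, Z. Li, and B. Li, A transcript inequality and a contraction bound for undirected multiple-unicast networks, arXiv:2612.30597.

[17] A. Naor, *Extension, Separation and Isomorphic Reverse Isoperimetry*, Memoirs of the European Mathematical Society, 2024.

[18] R. Raz, A counterexample to strong parallel repetition, *SIAM Journal on Computing* **40** (2011), 771–777.
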